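# A direct proof that regret bounds information gain by natural selection

Claude

*Autonomous unpublished manuscript*

A population under selection gains information as its type frequencies move away from their initial values. For deterministic haploid replicator dynamics on finitely many types, McGee, Kosterlitz, Kaznatcheev, Kerr, and Bergstrom showed that this gain never exceeds regret, the shortfall in log growth relative to the best fixed composition in hindsight. We prove their theorem, for every environmental sequence and every horizon, by observing that the bound already holds for each type separately. A type's frequency is multiplied by its own cumulative growth divided by the population's, and no single type outgrows the best fixed composition. Taking logarithms and averaging finishes the proof, with no potential function or convexity argument. The same identity, with standard scalar estimates, gives their limit theorems for populations that converge and their upper bound on regret for bounded losses. We also show that the constant in that upper bound cannot be reduced when the number of types is unrestricted.

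natural selection | information gain | regret | replicator dynamics

> **Significance**
>
> In an infinite asexual population changing by selection alone, information cannot be acquired without falling behind the best fixed composition. This note traces that limit to a count of descendants. If the population falls behind by a given factor, then no type can have increased its frequency by more than that factor. Information gain is an average of the logarithms of these frequency increases, so it obeys the same limit.

Haldane found that the cost of replacing one allele with another is governed by the initial frequency of the favored allele (1). Kimura interpreted the corresponding load as a measure of information (2), and Worden bounded information gain by cumulative selection pressure for a uniform initial composition (3).

McGee et al. (4) extended this line of work to arbitrary environments. When different conditions favor different types, even the best fixed composition accumulates load, so they subtract that baseline to obtain regret. Their main result, Theorem 4 of ref. 4, is that information gain is at most regret. Their Theorem 3 bounds regret from above, and their Theorems 1 and 2 treat convergence to a fixed target.

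Learning theory supplies a standard way to approach such statements. Selection has the form of Bayesian updating (5, 6) and of multiplicative weights (7, 8). These updates are usually analyzed by tracking the divergence from a mixed reference composition (8–10), which brings in a Jensen gap between the growth of a mixture and the average growth of its components.

The main theorem needs neither the divergence calculation nor the gap, because the population only has to be compared with single types. We first express each type's frequency change as a difference of loads. We then apply this expression to allele substitutions, to stationary targets, and to arbitrary environmental change. All proofs are in the Appendix and use no result from the cited papers. The complete proof of the main theorem is Appendix A.

## Frequency Change Records a Difference of Loads

We use the model of ref. 4. Let $i=1,\dots,n$ index the types initially present, so that $p_i^0>0$. The compositions accessible to the population are the distributions $\mathbf q$ on these types. Type $i$ has fitness $W_{ij}\ge0$ in condition $j$, and conditions have distribution $\mathbf x^t$ in generation $t$. Write

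$$w_i^t=\sum_j x_j^tW_{ij},\qquad w_*^t=\sum_j x_j^t\max_iW_{ij},\qquad \langle w^t\rangle_{\mathbf q}=\sum_i q_iw_i^t .$$

Selection acts by

$$p_i^{t+1}=p_i^t\,\frac{w_i^t}{\langle w^t\rangle_{\mathbf p^t}}, \tag{1}$$

where the denominator is assumed positive so that the update is defined. Every argument below concerns the realized fitnesses, so $\mathbf x^t$ may depend on the population and its history in any way.

The growth loss of a composition is $\ell^t(\mathbf q)=\log w_*^t-\log\langle w^t\rangle_{\mathbf q}$, and $\ell^t(i)$ denotes the loss of a population fixed for type $i$. Logarithms are natural, and zero fitness gives infinite loss. The loads of the evolving population, of a fixed composition, and of a single type are

$$L^T=\sum_{t<T}\ell^t(\mathbf p^t),\qquad L^T(\mathbf q)=\sum_{t<T}\ell^t(\mathbf q),\qquad L_i^T=\sum_{t<T}\ell^t(i).$$

Information gain is the Kullback–Leibler divergence

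$$I^T=D(\mathbf p^T\|\mathbf p^0)=\sum_i p_i^T\log\frac{p_i^T}{p_i^0}, \tag{2}$$

with $0\log0=0$.

**Proposition 1 (Appendix A.1).** *For every type $i$ and horizon $T$,*

$$\log\frac{p_i^T}{p_i^0}=L^T-L_i^T. \tag{3}$$

This identity is classical. It is Bayes' rule applied to the whole environmental history (5–7, 11).

The continuous-time model is $\dot p_i^t=p_i^t(m_i^t-\langle m^t\rangle_{\mathbf p^t})$, with locally integrable growth rates $m_i^t\le m_*^t$. There the loss is $\ell^t(\mathbf q)=m_*^t-\langle m^t\rangle_{\mathbf q}$, loads are integrals, and Eq. 3 is unchanged.

## Information and Regret Converge at a Stationary Target

**Allele Substitution.** Suppose that there is one condition and a unique fittest type $*$. This type has zero load and approaches fixation, so Eq. 3 gives

$$L^T=\log\frac{p_*^T}{p_*^0}\longrightarrow-\log p_*^0 .$$

By Eq. 2, $I^T$ has the same limit. This is Kimura's relationship (2).

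**General Targets.** Now suppose that the population converges to a composition $\bar{\mathbf p}$, which may be polymorphic. Its target regret and its Jensen correction are

$$\bar R^T=L^T-L^T(\bar{\mathbf p}),\qquad J^T=\sum_i\bar p_iL_i^T-L^T(\bar{\mathbf p}).$$

**Theorem 1 (Appendix B.2).** *If $\mathbf p^T\to\bar{\mathbf p}$, then $\bar R^T-J^T\le D(\bar{\mathbf p}\|\mathbf p^0)$ for all $T$, and*

$$\lim_{T\to\infty}I^T=\lim_{T\to\infty}\big(\bar R^T-J^T\big)=D(\bar{\mathbf p}\|\mathbf p^0). \tag{4}$$

*The correction $J^T$ is zero in continuous time, and also when the types in $\bar{\mathbf p}$ have equal fitness in each generation. In discrete time, if all type losses are at most $\ell_{\max}$, then $0\le J^T\le T\ell_{\max}^2$.*

The cases with $J^T=0$ are Theorems 1 and 2 of ref. 4. The last estimate shows that the correction also vanishes in the weak-selection limit $\ell_{\max}\to0$ over horizons $T=O(1/\ell_{\max})$.

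## Regret Bounds Information Gain in Arbitrary Environments

Without a stationary target, the reference is a composition $\tilde{\mathbf p}^T$ that minimizes $L^T(\mathbf q)$. One exists because the growth factor $\prod_{t<T}\langle w^t\rangle_{\mathbf q}$ is continuous on the simplex. Its load and the population's hindsight regret are

$$\tilde L^T=\min_{\mathbf q}L^T(\mathbf q),\qquad \tilde R^T=L^T-\tilde L^T. \tag{5}$$

**The Upper Bound on Regret.** The following statement is Theorem 3 of ref. 4.

**Theorem 2 (Appendix B.1).** *Under Eq. 1, suppose that $\ell^t(i)\le\ell_{\max}$ for all $i$ and $t<T$, where $0<\ell_{\max}<\infty$. Put $c=\ell_{\max}/(1-e^{-\ell_{\max}})-1$. Then*

$$\tilde R^T\le D(\tilde{\mathbf p}^T\|\mathbf p^0)+c\tilde L^T. \tag{6}$$

*The last term can be omitted in continuous time, and also when the types in $\tilde{\mathbf p}^T$ have equal fitness in each generation.*

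The coefficient $c$ is the best available in terms of $\ell_{\max}$ alone.

**Proposition 2 (Appendix B.3).** *For each $\ell_{\max}>0$, Eq. 6 fails for some number of types and some environmental sequence if $c$ is replaced by any smaller constant.*

**The Bound on Information Gain.** The main theorem requires no bound on losses and no convergence.

**Theorem 3 (Appendix A.2).** *Under Eq. 1, for every environmental sequence and every $T$,*

$$I^T\le\max_i\,\log\frac{p_i^T}{p_i^0}\le\tilde R^T. \tag{7}$$

The outer inequality is Theorem 4 of ref. 4. The middle term gives a stronger conclusion: a regret of $k$ bits prevents every type, however rare, from increasing its frequency more than $2^k$-fold.

Eq. 7 also determines when information and regret can coincide at a finite time. If no type has gone extinct and $I^T=\tilde R^T$, then every term in the average in Eq. 2 must equal $\tilde R^T$. Thus $p_i^T=e^{\tilde R^T}p_i^0$ for all $i$, and summing over types gives $\tilde R^T=0$. With positive fitnesses, information gain is therefore strictly less than regret unless both are zero.

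## Discussion

Each of the three theorems comes from averaging Eq. 3 over types, and they differ in the weights used (Table 1).

**Table 1. Three averages of Eq. 3**

| Result | Number in ref. 4 | Weights | Further input |
|---|---|---|---|
| Information is at most regret | Theorem 4 | $\mathbf p^T$ | A single type is a fixed composition |
| Upper bound on regret | Theorem 3 | $\tilde{\mathbf p}^T$ | $D\ge0$; a chord and a tangent of $1-e^{-x}$ |
| Limits at a stationary target | Theorems 1 and 2 | $\bar{\mathbf p}$ | $D\ge0$; continuity |

The closest general tool is the exact comparator identity for exponential weights, which underlies the analysis of van der Hoeven et al. (9) and is stated explicitly by Balsubramani (10). In the present notation it reads

$$L^T-\sum_iq_iL_i^T=D(\mathbf q\|\mathbf p^0)-D(\mathbf q\|\mathbf p^T).$$

To obtain the main theorem from its mixed-comparator form, one introduces a second population held at the final composition $\mathbf q=\mathbf p^T$. Jensen's inequality in each generation compares its load with the average load of its types, and that population is then compared with the hindsight optimum. Appendix A removes the divergence identity, the second population, and Jensen's inequality. It uses only Eq. 1 and the definitions of a minimum and an average.

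The ingredients are old, and the theorems of ref. 4 belong to its authors. In Bayesian terms, the type-by-type bound rests on the familiar fact that a posterior-to-prior ratio is at most the maximum likelihood divided by the marginal likelihood. Worden's bound (3) is a precursor with total load in place of regret, and an identity like Eq. 3 underlies the lineage statistics of Nozoe et al. (12). The chord estimate in Appendix B.1, including the constant $1+c$, is that of Freund and Schapire (8). The simplification claimed here concerns the main theorem. Appendix B is a compact version of the standard argument, with a sharpness example added.

We did not have access to the SI Appendix of ref. 4. Its main text describes a treatment of regret through Jensen corrections but does not give the proof of its Theorem 4. Our comparison is therefore with that description and with refs. 8–10, and we cannot exclude that the supplement makes the same observation about single types.

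Like the theorems it reproves, this argument concerns selection on standing variation. Mutation, recombination, and drift all alter Eq. 3 and are not covered.

## Appendix

### A. Proof of the Main Theorem

**A.1. Proof of Proposition 1.** Multiplying Eq. 1 over $t<T$ gives

$$\frac{p_i^T}{p_i^0}=\prod_{t<T}\frac{w_i^t}{\langle w^t\rangle_{\mathbf p^t}}=e^{L^T-L_i^T}.$$

In continuous time, integrate $\frac{d}{dt}\log p_i^t=\ell^t(\mathbf p^t)-\ell^t(i)$ instead. ∎

**A.2. Proof of Theorem 3.** A population fixed for type $i$ is one of the candidates in Eq. 5, so $L_i^T\ge\tilde L^T$. Hence, for every $i$,

$$\log\frac{p_i^T}{p_i^0}=L^T-L_i^T\le L^T-\tilde L^T=\tilde R^T .$$

By Eq. 2, $I^T$ is an average of the left-hand sides, so it is at most the largest of them. ∎

### B. Proofs of the Companion Results

For any composition $\mathbf q$ supported on the types still present at time $T$, averaging Eq. 3 gives

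$$L^T-\sum_iq_iL_i^T=D(\mathbf q\|\mathbf p^0)-D(\mathbf q\|\mathbf p^T)\le D(\mathbf q\|\mathbf p^0). \tag{8}$$

The inequality is Gibbs' inequality $D\ge0$, which follows from $\log u\le u-1$:

$$-D(\mathbf q\|\mathbf p^T)\le\sum_{i:\,q_i>0}(p_i^T-q_i)\le0 .$$

**B.1. Proof of Theorem 2.** Bounded losses make all fitnesses positive, so Eq. 8 applies to every $\mathbf q$. On $[0,\ell_{\max}]$, the concave function $1-e^{-x}$ lies between its chord and its tangent at zero:

$$\frac{x}{1+c}\le1-e^{-x}\le x .$$

Since $e^{-\ell^t(\mathbf q)}=\langle w^t\rangle_{\mathbf q}/w_*^t$ is linear in $\mathbf q$,

$$\frac1{1+c}\sum_iq_i\ell^t(i)\le\sum_iq_i\big(1-e^{-\ell^t(i)}\big)=1-e^{-\ell^t(\mathbf q)}\le\ell^t(\mathbf q).$$

Summing over generations gives

$$\sum_iq_iL_i^T\le(1+c)\,L^T(\mathbf q). \tag{9}$$

Eqs. 8 and 9 yield $L^T\le D(\mathbf q\|\mathbf p^0)+(1+c)L^T(\mathbf q)$. Taking $\mathbf q=\tilde{\mathbf p}^T$ proves Eq. 6.

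In continuous time the loss is linear in $\mathbf q$, so $\sum_iq_iL_i^T=L^T(\mathbf q)$. The same equality holds in discrete time if the types in $\mathbf q$ have equal fitness in each generation. In both cases Eq. 8 alone gives the bound, without the term $c\tilde L^T$. ∎

**B.2. Proof of Theorem 1.** An extinct type never returns, so every type in $\bar{\mathbf p}$ is present at all times. Eq. 8 with $\mathbf q=\bar{\mathbf p}$ reads

$$\bar R^T-J^T=D(\bar{\mathbf p}\|\mathbf p^0)-D(\bar{\mathbf p}\|\mathbf p^T)\le D(\bar{\mathbf p}\|\mathbf p^0).$$

As $\mathbf p^T\to\bar{\mathbf p}$, continuity gives $D(\bar{\mathbf p}\|\mathbf p^T)\to0$ and $I^T\to D(\bar{\mathbf p}\|\mathbf p^0)$. This proves Eq. 4. The two cases with $J^T=0$ were checked at the end of B.1.

Finally, suppose that type losses are at most $\ell_{\max}$. If $\ell_{\max}=0$, all loads vanish. Otherwise, concavity of the logarithm gives $J^T\ge0$, and Eq. 9 gives $J^T\le cL^T(\bar{\mathbf p})\le cT\ell_{\max}$. The claim follows because

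$$c=\ell_{\max}+\frac{\ell_{\max}}{e^{\ell_{\max}}-1}-1\le\ell_{\max}. \qquad ∎$$

**B.3. Proof of Proposition 2.** Take $n\ge2$ types with uniform initial frequencies, and let $a=e^{-\ell_{\max}}$. Use $n$ conditions, with $W_{ii}=a$ and $W_{ij}=1$ for $i\ne j$. Present each condition for one generation, so that $T=n$.

Every type has load $\ell_{\max}$. By Eq. 3, all frequencies change by the same factor, which must be one. Hence $L^T=\ell_{\max}$.

A fixed composition $\mathbf q$ grows by the factor $\prod_j\big(1-(1-a)q_j\big)$. The terms of this product have a fixed sum, so the arithmetic–geometric mean inequality shows that the uniform composition is the unique maximizer. Thus $D(\tilde{\mathbf p}^T\|\mathbf p^0)=0$, and as $n\to\infty$,

$$\tilde L^T=-n\log\Big(1-\frac{1-a}{n}\Big)\longrightarrow1-a,\qquad \frac{\tilde R^T}{\tilde L^T}\longrightarrow\frac{\ell_{\max}}{1-a}-1=c .$$

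Any coefficient smaller than $c$ therefore fails for large $n$. ∎
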